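# The Exact Order of the Total Regret of MC-UCB in Stratified Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The MC-UCB algorithm spreads $n$ samples over $K$ strata according to upper confidence bounds on their standard deviations. For sub-Gaussian strata, Carpentier, Munos and Antos (2015) bounded its excess mean squared error by a problem-dependent $\widetilde O(n^{-3/2})$ and a problem-independent $\widetilde O(n^{-7/6})$, and asked whether the second rate is tight. We show that neither is, and we find the true orders. With the same algorithm, estimator and tuning, the problem-dependent regret is $O(n^{-2}\log^2 n)$, and we compute its leading constant. The worst-case regret has exact order

$$K^{1/3}n^{-4/3}(\log n)^{2/3}\,(1+K/\log n).$$

The last factor comes from biases that add up across strata. For bounded strata, a constant exploration parameter gives an anytime algorithm that attains both $n^{-2}$ and $n^{-4/3}$ with no logarithmic factor.

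**Keywords:** adaptive sampling, stratified Monte Carlo, Neyman allocation, bandit theory, bias of sample means

## 1. Introduction

Suppose an insurer estimates its mean loss by simulating each segment of its portfolio. Volatile segments deserve more simulations, but their volatility must be learned from the same simulations. This affects the estimate itself. In a segment where claims are rare, one observed claim triggers further sampling, which dilutes that claim. A run with no claim is cut short. Both effects push the sample mean down. A good allocation therefore does not by itself imply a small mean squared error (MSE).

Etoré and Jourdain (2010) showed that adaptive allocation can be asymptotically optimal. Grover (2009) and Carpentier and Munos (2011) gave finite-time bounds for losses that ignore the correlations between strata, and the latter paper introduced MC-UCB. The *pseudo-regret* goes further and treats the sample sizes as if they had been fixed in advance. Its minimax order is $K^{1/3}n^{-4/3}$ up to logarithms (Carpentier and Munos, 2012).

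The closest work is that of Carpentier, Munos and Antos (2015), henceforth CMA. Their Theorem 7 bounds the excess of the true MSE, called the *total regret*, by

$$\mathrm{poly}(1/\lambda_{\min})\,\widetilde O(n^{-3/2})\qquad\text{and}\qquad \mathrm{poly}(K/\min_k w_k)\,\widetilde O(n^{-7/6}).$$

Here the $w_k$ are the weights of the strata and $\lambda_{\min}$ is the smallest optimal sampling proportion. They reach $n^{-4/3}$ only for symmetric distributions.

Faster problem-dependent rates have since been obtained in two ways. Zhao (2023) and Aznag et al. (2023) reach rates close to $n^{-2}$ for losses of the pseudo-regret type. Li et al. (2024) and Neopane et al. (2025) treat the true MSE for two arms, but replace the sample means by augmented inverse-probability-weighted estimators. The logarithmic Neyman regret of Neopane et al. is $\widetilde O(n^{-2})$ in our normalization. We know of no later improvement of either bound of CMA for the total regret of MC-UCB.

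**Contributions.**

- We improve the problem-independent rate from $n^{-7/6}$ to $n^{-4/3}$, without symmetry and without dependence on the weights. This answers the question in Section 4.3 of CMA.
- We prove a lower bound for MC-UCB that matches in $n$, in $K$ and in the logarithmic factors. For large $K$, the total regret is of larger order than the pseudo-regret.
- We improve the problem-dependent rate from $n^{-3/2}$ to $n^{-2}\log^2n$ and identify the limiting constant.
- For bounded strata we obtain $n^{-2}$ and $n^{-4/3}$ together, without logarithms and without knowledge of $n$.

Section 2 fixes the model. Section 3 states the results, Section 4 discusses them and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

There are $K\ge2$ arms (strata), with known weights $w_k>0$ that sum to one. Arm $k$ supplies i.i.d. samples $X_{k,1},X_{k,2},\dots$ with law $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2$. Different arms are independent. After $n$ rounds, arm $k$ has been pulled $T_k$ times, and $\mu=\sum_kw_k\mu_k$ is estimated by

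$$\hat\mu_n=\sum_k\frac{w_k}{T_k}\sum_{i\le T_k}X_{k,i}.$$

### 2.1 Optimal Allocation

Deterministic sample sizes give the MSE $\sum_kw_k^2\sigma_k^2/T_k$. Put $\Sigma_w=\sum_kw_k\sigma_k$. Ignoring rounding, the smallest MSE is $\Sigma_w^2/n$, attained at the proportions $\lambda_k=w_k\sigma_k/\Sigma_w$. We write $\lambda_{\min}=\min_k\lambda_k\le1/K$. Statements involving $\lambda_{\min}$ assume that every $\sigma_k$ is positive.

### 2.2 Definition of Regret

The total regret is

$$\bar R_n=\mathbb E\big[(\hat\mu_n-\mu)^2\big]-\Sigma_w^2/n.\tag{1}$$

## 3. The Total Regret of Monte Carlo Upper Confidence Bound

### 3.1 The Algorithm

Let $\hat\sigma_k(s)^2$ be the unbiased empirical variance of the first $s\ge2$ samples of arm $k$. Given a parameter $\beta$, define the index

$$I_k(s)=\frac{w_k}{s}\Big(\hat\sigma_k(s)+\frac{2\beta}{\sqrt s}\Big).\tag{2}$$

MC-UCB first takes two samples from every arm. In each later round it pulls the arm whose current index is largest. We break ties by the smallest label.

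### 3.2 Assumptions on the Arms and Choice of $\beta$

The setting of CMA is the following.

**Assumption 1** *There are $c_1>0$ and $c_2\ge1$ such that $\mathbb P(|X_{k,1}-\mu_k|\ge x)\le c_2e^{-x^2/c_1}$ for all $k$ and all $x>0$.*

Under this assumption they choose

$$\beta_n=\sqrt{c_1\log(c_2^2n^9)\log(4n^9)}+\frac{\sqrt{c_1\log(ec_2n^{4.5})}}{2(1-n^{-4.5})n^{7/4}}\ \sim\ 9\sqrt{c_1}\log n.\tag{3}$$

We first treat bounded arms with a general $\beta$, and then return to Assumption 1 by truncation.

**Assumption 2** *There is $L>0$ such that $|X_{k,1}-\mu_k|\le L$ almost surely for all $k$, and $\beta\ge L$.*

Unless stated otherwise, $c$, $C$ and $C_0$ are positive absolute constants.

### 3.3 Moment Bounds on the Number of Pulls

We compare MC-UCB with the allocation that would equalize the indices if the empirical variances were exact. Let $\theta,t_1,\dots,t_K$ be the positive real solution of

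$$\frac{w_k}{t_k}\Big(\sigma_k+\frac{2\beta}{\sqrt{t_k}}\Big)=\theta\quad(1\le k\le K),\qquad\sum_kt_k=n.\tag{4}$$

It exists and is unique, because each left side in the first equation is a decreasing bijection of $(0,\infty)$ as a function of $t_k$. The regret of this *reference allocation* is

$$F_n=\sum_k\frac{w_k^2\sigma_k^2}{t_k}-\frac{\Sigma_w^2}{n}\ \ge0.\tag{5}$$

**Lemma 1** *Let Assumption 2 hold and $n\ge4K$. Put $v_k=\sigma_k\sqrt{t_k}+2\beta$ and $\delta=(K+L\sum_jt_j/v_j)/n$. For every $p\ge1$,*

$$\|T_k-t_k\|_p\le C_p\,(1+Lt_k/v_k+\delta t_k),$$

*where $C_p$ depends only on $p$.*

### 3.4 Upper Bounds for Bounded Arms

**Problem-dependent bound.**

**Proposition 2** *Let Assumption 2 hold and $n\ge4K$. Then*

$$\bar R_n\le\frac{C\beta^2}{\lambda_{\min}^3n^2}.$$

*If moreover $n\lambda_k\sigma_k^2\ge8\beta^2$ for all $k$, then*

$$|\bar R_n-F_n|\le\frac C{n^2}\Big(\frac{\beta L}{\sqrt{\lambda_{\min}}}+KL^2\Big)\sum_k\frac{w_k^2}{\lambda_k^2}.$$

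**Problem-independent bound.** For $0<\sigma_0\le L$, put

$$U=K^{1/3}\Big(\frac{\sigma_0}{\beta n}\Big)^{4/3}.$$

**Proposition 3** *Let Assumption 2 hold, with $\Sigma_w\le\sigma_0$ and $n\ge4K\beta^2/\sigma_0^2$. Then $F_n\le C\beta^2U$ and $|\bar R_n-F_n|\le C(\beta L\sqrt K+KL^2)U$. In particular,*

$$\bar R_n\le C(\beta^2+KL^2)\,U.$$

### 3.5 A Matching Lower Bound

**Proposition 4** *Let $w_k=1/K$, $0<\sigma_0\le L$, $\beta\ge C_0L$ and $n\ge C_0K\beta^2/\sigma_0^2$. There are arms satisfying Assumption 2, with $\Sigma_w\le\sigma_0$, on which MC-UCB has*

$$\bar R_n\ge c\,(\beta^2+KL^2)\,U.$$

### 3.6 Bounds on the Total Regret

We can now state the main result. Let

$$\varphi(n,K)=\frac{K^{1/3}(\log n)^{2/3}}{n^{4/3}}\Big(1+\frac K{\log n}\Big).$$

**Theorem 5** *Let Assumption 1 hold, and run MC-UCB with $\beta_n$ from (3). The constants $c$, $C$ and $n_0$ below depend only on $c_1$ and $c_2$.*

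*(a) If $n\ge4K$, then $\bar R_n\le C\log^2n/(\lambda_{\min}^3n^2)$. For every fixed problem with $\lambda_{\min}>0$,*

$$\lim_{n\to\infty}\frac{n^2\bar R_n}{\log^2n}=324\,c_1\Big[\sum_k\frac{w_k^2}{\lambda_k^2}-\Big(\sum_k\frac{w_k}{\sqrt{\lambda_k}}\Big)^2\Big].$$

*(b) If $n\ge CK\log^2n$, then $\bar R_n\le C\varphi(n,K)$ for all weights.*

*(c) If $c_2>1$, $n\ge n_0$ and $2\le K\le\sqrt n$, then some problem with equal weights that satisfies Assumption 1 has $\bar R_n\ge c\,\varphi(n,K)$.*

By the Cauchy–Schwarz inequality, the limit in (a) is positive unless $w_k/\lambda_k^{3/2}$ is the same for all $k$.

Taking $\beta=\sigma_0=L$ in Propositions 2 and 3 gives a bound without logarithms.

**Corollary 6** *If $|X_{k,1}-\mu_k|\le L$ for all $k$, then MC-UCB with $\beta=L$ satisfies, for every $n\ge4K$,*

$$\bar R_n\le CL^2\min\Big\{\frac1{\lambda_{\min}^3n^2},\ \Big(\frac Kn\Big)^{4/3}\Big\}.$$

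## 4. Discussion on the Results

### 4.1 Exploration and Bias

The term $\beta^2U$ is the cost of sampling nearly constant arms too often. The term $KL^2U$ is a squared bias. In the hard example, half of the arms rarely take a large value, and their sample means are all biased in the same direction. The pseudo-regret does not detect this effect. For $c_2>1$ and $K\le\sqrt n$, Theorem 5 shows that the worst-case total regret is $o(1/n)$ exactly when $K^4=o(n\log n)$.

### 4.2 The Parameter $\beta$

Our proofs never require all the confidence bounds to hold at once. This is why $\beta$ can be constant in Corollary 6. The corollary provides, for bounded arms, the anytime guarantee asked for in Section 4.5 of CMA.

For large $K$, a larger parameter helps. With $\sigma_0=L$, $\beta=L\sqrt K$ and $n\ge4K^2$, Proposition 3 gives $\bar R_n\le CL^2K^{2/3}n^{-4/3}$. No $\beta$ in the range of Proposition 4 improves this order, since $\beta^2+KL^2\ge\beta^{4/3}(KL^2)^{1/3}$.

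### 4.3 Method and Scope

We write the error as a martingale plus a remainder. In the worst case these have sizes about $n^{-1/2}$ and $n^{-2/3}$, so the Cauchy–Schwarz inequality gives $n^{-7/6}$ for their covariance. To do better, we stop each arm when its own index reaches a deterministic level, which makes the arms independent. Lemma 8 controls the cost of this replacement for every bounded distribution. The rate $n^{-2}$ also needs a cancellation in third moments.

Several ingredients have precedents. CMA use Wald's identity and the orthogonality of the sums from different arms. Describing an index policy by the running minimum of its indices is familiar from the theory of Gittins indices (Weber, 1992). Deterministic index equations like (4) appear in the study of UCB by Kalvit and Zeevi (2021). Lemma 9 is in the spirit of nonlinear renewal theory (Woodroofe, 1982). The bias of adaptively sampled means is a known phenomenon (Shin et al., 2019).

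Our lower bounds concern MC-UCB with sample means, and we claim none for other strategies. For example, a design that discards a pilot sample has no bias. As CMA observe, however, a pilot of size $n^{2/3}$ costs $n^{-4/3}$ even on a fixed problem.

## 5. Conclusions

Up to the logarithms introduced by its tuning, the total regret of MC-UCB is at most of order $n^{-2}$ on a fixed problem with positive variances, and is of order $n^{-4/3}$ in the worst case. Skewed distributions leave the worst-case exponent of $n$ unchanged but worsen the dependence on $K$. We have not optimized the absolute constants, and the best power of $\lambda_{\min}$ in Proposition 2 remains open.

## Appendices

Appendix A controls the number of pulls. Appendix B decomposes the error and proves the level-crossing lemma. Appendix C proves Propositions 2 and 3, Appendix D proves Proposition 4, and Appendix E proves Theorem 5.

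In Appendices A–D, Assumption 2 holds and $n\ge4K$. We rescale so that $L=1$ and put $b=2\beta\ge2$.

We write $x\lesssim y$ for $x\le Cy$. For a random variable $X$ and a deterministic $a$, we write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_p\le C_pa$ for every $p\ge1$, with $C_p$ depending only on $p$. By Minkowski's inequality, such bounds can be summed over the arms. By Hölder's inequality, a fixed number of them can be multiplied.

We use the Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11) in the following form. If a martingale starts at zero, has increments bounded by $a'$, and has predictable quadratic variation at most $a^2$, then its maximal absolute value is $O_\prec(a+a')$.

## Appendix A. Proof of the Bound on the Number of Pulls

### A.1 The Reference Allocation

Define

$$h_k=\frac{w_k}{t_k},\quad p_k=\frac{t_k}n,\quad u_k=\frac b{v_k},\quad\bar t_k=\max(t_k,2),\quad m=n\delta,\quad d_k=1+\frac{t_k}{v_k}+\delta t_k.$$

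Then $\delta\le1$, $d_k\lesssim\bar t_k$ and $\sum_kd_k=2m$. Write $\|h\|^2=\sum_kh_k^2$. Equation (4) gives

$$h_kv_k=\theta\sqrt{t_k},\qquad h_k\sigma_k=\theta(1-u_k),\qquad\Sigma_w=\theta\sum_kt_k(1-u_k).\tag{6}$$

Substituting in (5),

$$F_n=n\theta^2\Big[\sum_kp_ku_k^2-\Big(\sum_kp_ku_k\Big)^2\Big]=b^2\Big[\|h\|^2-\Big(\sum_k\sqrt{p_k}\,h_k\Big)^2\Big].\tag{7}$$

We have $t_k\ge(bw_k/\theta)^{2/3}$, $\theta t_k/v_k=w_k/\sqrt{t_k}$ and $\sum_kw_k^{2/3}\le K^{1/3}$. Therefore

$$\|h\|^2\le K^{1/3}(\theta/b)^{4/3},\qquad\theta^2\sum_kt_k/v_k\le bK^{1/3}(\theta/b)^{4/3}.\tag{8}$$

By (6) and (8), $0\le n\theta-\Sigma_w\le K^{1/3}b^{2/3}\theta^{1/3}$. Distinguishing whether or not $\Sigma_w\ge n\theta/2$, we get

$$\Sigma_w/n\le\theta\le\max\{2\Sigma_w/n,\ 3b\sqrt K\,n^{-3/2}\}.\tag{9}$$

### A.2 Uniform Deviations of One Arm

We drop the subscript $k$ when the arm is fixed. Let $Y_i=X_{k,i}-\mu_k$ and

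$$S(s)=\sum_{i\le s}Y_i,\qquad V(s)=\sum_{i\le s}(Y_i^2-\sigma^2),$$

$$Q(s)=(s-1)\hat\sigma(s)^2=\sigma^2s+V(s)-S(s)^2/s.$$

Note that $Q(s)=\min_x\sum_{i\le s}(X_i-x)^2$, so $Q$ is nondecreasing. Let $\#_s(B)$ be the number of the first $s$ samples that lie in $B$, and put

$$\Lambda(s)=\sup_B\{s\nu(B)-2\#_s(B)\}\in[0,s].$$

The supremum is over the sets $B=\{x:|x-x_0|>r\}$ with $x_0\in\mathbb R$ and $r\ge0$.

**Lemma 7** *Let $\psi_s=\max(s/\bar t,\bar t/s)^{1/8}$. There is a random variable $Z\ge1$ with $Z\prec1$ such that, for all $s\ge2$,*

$$\frac{|S(s)|+|V(s)|}{\sigma\sqrt s+1}+\sqrt s\,|\hat\sigma(s)-\sigma|+\Lambda(s)\le Z\psi_s.$$

**Proof** Split the integers $s\ge2$ into the blocks $[(3/2)^i,(3/2)^{i+1})$. It suffices to show that the maximum of the left side over each block is $O_\prec(1)$. Indeed, we can then take $Z$ to be one plus the sum of these maxima, each weighted by the largest $\psi_s^{-1}$ in its block. The weights have a bounded sum.

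For the first term, apply the Burkholder–Rosenthal inequality. The increments of $S$ and $V$ are bounded by $1$ and have variance at most $\sigma^2$.

For the second term, suppose that the first is at most $z$, where $z\ge1$. Then

$$\big|\sqrt{\sigma^2s+V}-\sigma\sqrt s\big|\le\min\big\{|V|/(\sigma\sqrt s),\sqrt{|V|}\big\}\le2z.$$

Also $|\sqrt Q-\sqrt{\sigma^2s+V}|\le|S|/\sqrt s\le2z$. Finally, $|\sqrt s\,\hat\sigma-\sqrt Q|\le1$ because $Q\le s$. So the second term is at most $5z$.

For the third term, each $B$ is a disjoint union of two half-lines. The quantile transform reduces each half-line to an interval at one end of $[0,1]$, with uniform samples. Let $l$ be the first integer of the block, so that $l\le s\le3l/2$. Round the length of the interval down to a multiple of $1/l$. Each side then contributes at most

$$\tfrac32+\max_{0\le j\le l}\big(\tfrac32j-2B_j\big),\qquad B_j\sim\mathrm{Bin}(l,j/l).$$

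We have $\mathbb Ee^{(3j/2-2B_j)/8}\le\exp\{j(3/16-1+e^{-1/4})\}\le e^{-0.03j}$. Summing over $j$ shows that the maximum has a bounded exponential moment. ■

Call a random integer $s\ge2$ *typical* for the arm if $s\prec\bar t$ and $1/s\prec1/\bar t$. A random integer lying between two typical ones is typical. For typical $s$ we have $\psi_s\prec1$, so Lemma 7 gives

$$|S(s)|+|V(s)|\prec v,\qquad S(s)^2/s\prec1,\qquad\Lambda(s)\prec1,\qquad I(s)\prec\theta.\tag{10}$$

### A.3 Proof of Lemma 1

*Step 1. Inverting the index.* Fix an arm and $s\ge2$. Put $G=1+2Z^2/v$ and $\ell=\log(s/t)$.

The numbers $\sqrt s\,\hat\sigma(s)+b$ and $\sigma\sqrt s+b$ are at least $1$ and differ by at most $Z\psi_s$. The smaller one is thus at least $(\sigma\sqrt s+b)/(2Z\psi_s)\ge ve^{-|\ell|/2}/(2Z\psi_s)$. Since $\psi_s\le e^{|\ell|/8}$, the ratio of the larger to the smaller is at most $Ge^{3|\ell|/4}$.

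The function $ws^{-3/2}(\sigma\sqrt s+b)$ equals $\theta$ at $s=t$, and its slope on a log-log scale lies in $[-3/2,-1]$. Hence $z=\theta/I(s)$ satisfies

$$\min(\ell/4,3\ell)-\log G\le\log z\le\max(\ell/4,3\ell)+\log G.$$

It follows that

$$G^{-4}\min(z^4,z^{1/3})\le s/t\le G^4\max(z^4,z^{1/3}).\tag{11}$$

*Step 2. The level reached by the algorithm.* Let $\Theta$ be the smallest index that a pulled arm has in rounds $2K+1,\dots,n$. Let $\tau_k(\gamma)=\min\{s\ge2:I_k(s)\le\gamma\}$. In a round that attains $\Theta$, all indices are at most $\Theta$. Consequently

$$\tau_k(\Theta)\le T_k,\qquad I_k(s)\ge\Theta\quad\text{for }2\le s<T_k.\tag{12}$$

Put $y=\theta/\Theta$. Apply (11) at $\tau_k(\Theta)$, and at $T_k-1$ if $T_k\ge3$. This gives

$$t_kG_k^{-4}\min(y^4,y^{1/3})\le\tau_k(\Theta)\le T_k\le2+t_kG_k^4\max(y^4,y^{1/3}).\tag{13}$$

*Step 3. Using the budget.* Let $\Gamma=\sum_kt_kG_k^4/(n-2K)\ge1$. Since $G_k^4-1\prec1/v_k$, we have $\Gamma-1\prec\delta$.

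Sum (13) over $k$, using $\sum_kT_k=n$ and $\sum_kt_kG_k^{-4}\ge n^2/\sum_kt_kG_k^4$. The result is $\Gamma^{-3}\le y\le\Gamma^3$. Thus $\tau_k(\Theta)$ and $T_k$ lie between $t_k/(G_k^4\Gamma^{12})$ and $2+t_kG_k^4\Gamma^{12}$.

By (11), the outer bounds in (13) also hold for $\tau_k(\gamma)$, with $y$ replaced by $\theta/\gamma$. We conclude that

$$|\log y|+|y-1|\prec\delta,\qquad|T_k-t_k|+|\tau_k(\theta)-t_k|\prec d_k.\tag{14}$$

The same bounds show that $T_k$, $\tau_k(\Theta)$ and $\tau_k(\theta e^r)$ for $|r|\le1$ are typical. ■

## Appendix B. Main Tools for the Bounds on the Regret

### B.1 Decomposition of the Error

Put

$$M_k=h_kS_k(T_k),\qquad D_k=M_k\Big(\frac{t_k}{T_k}-1\Big),\qquad M=\sum_kM_k,\qquad D=\sum_kD_k.$$

Then $\hat\mu_n-\mu=M+D$. Each $M_k$ is the terminal value of a martingale over the $n$ rounds that moves only when arm $k$ is pulled. By (6),

$$\mathbb EM^2=\sum_k\mathbb EM_k^2=\theta^2\sum_k(1-u_k)^2\,\mathbb ET_k\le n\theta^2.$$

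Let $E_0=\mathbb EM^2-\Sigma_w^2/n-F_n$. Since $\sum_k(T_k-t_k)=0$, we have $E_0=\theta^2\sum_k\big((1-u_k)^2-1\big)\mathbb E(T_k-t_k)$. Therefore

$$\bar R_n-F_n=E_0+2\mathbb E[MD]+\mathbb ED^2,\qquad|E_0|\lesssim\theta^2\sum_ku_kd_k\lesssim\theta^2m.\tag{15}$$

The increments of $M$ have conditional variance at most $\theta^2$ and size at most $\max_kh_k\le\theta\sqrt n$. The Burkholder–Rosenthal inequality, (10) and (14) give

$$M\prec\theta\sqrt n,\qquad M_k\prec\theta\sqrt{t_k},\qquad D_k\prec\theta d_k/\sqrt{\bar t_k}.\tag{16}$$

Next, $\sum_kd_k^2/\bar t_k\lesssim K+\sum_kt_k/v_k^2+n\delta^2$. By Cauchy–Schwarz, $n\delta^2\lesssim K+\sum_kt_k/v_k^2$. Since $\theta^2\sum_kt_k/v_k^2=\|h\|^2$, we obtain

$$\sum_k\mathbb E|M_kD_k|\lesssim\theta^2m,\qquad\mathbb ED^2\lesssim K^2\theta^2+K\|h\|^2.\tag{17}$$

Using $\|h\|^2\le n\theta^2/b^2$ and (9), we also get the crude bound

$$\mathbb E(\hat\mu_n-\mu)^2\lesssim Kn\theta^2\lesssim K\Sigma_w^2/n+K^2\beta^2/n^2.\tag{18}$$

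### B.2 Crossing Two Nearby Levels

An index can jump upward just before it reaches a level, which may delay the crossing considerably. The next lemma shows that the delay is small on average.

We use the following consequence of (2). If $f\ge1$ and $Q(s+j)\le fQ(s)$, then

$$\Big(\frac{I(s+j)}{I(s)}\Big)^2\le\frac f{(1+j/s)^3}\le\frac f{1+3j/s}.\tag{19}$$

**Lemma 8** *For a fixed arm and $r>0$, let $\Delta(r)=\min\{\tau(\theta e^{-r})-\tau(\theta e^r),\ \bar t\}$. Then $\mathbb E\Delta(r)\lesssim1+r\bar t$.*

**Proof** The claim is trivial for $r>1/24$, so let $r\le1/24$. Put $a=\tau(\theta e^r)$, and condition on the samples up to this stopping time.

*Step 1. Trimming the increments.* Let $\bar X$ be the mean of the first $a$ samples. The variables $W_i=(X_{a+i}-\bar X)^2$ are conditionally i.i.d., and $Q(a+j)\le Q(a)+\sum_{i\le j}W_i$.

Enlarging the probability space if necessary, write $W_i$ as its conditional quantile function evaluated at $\xi_i$, where the $\xi_i$ are i.i.d. uniform. Let $\pi=\Lambda(a)/a$, and call $i$ *marked* if $\xi_i>1-\pi$. Set $W_i'=0$ if $i$ is marked and $W_i'=W_i$ otherwise. By the definition of $\Lambda$, for $x\ge0$,

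$$\mathbb P(W_i'>x)=\big(\mathbb P(W_i>x)-\pi\big)_+\le\frac2a\,\#\{l\le a:(X_l-\bar X)^2>x\}.$$

Integrating over $x$ gives $\mathbb EW_i'\le2Q(a)/a$.

Let $\zeta_i=aW_i'/Q(a)$. If $Q(a)=0$, then $W_i'=0$ almost surely, and we set $\zeta_i=0$. In both cases the $\zeta_i$ are i.i.d. and nonnegative, with mean at most $2$.

*Step 2. A random walk with positive drift.* Let $\rho$ be the first $j\ge1$ with $\sum_{i\le j}(5/2-\zeta_i)\ge4ra$. The steps of this walk are at most $5/2$ and have mean at least $1/2$. Wald's identity, applied to truncations of $\rho$, gives $\mathbb E\rho\le8ra+5$. The probability that some $i\le\rho$ is marked is at most $\sum_i\pi\,\mathbb P(\rho\ge i)=\pi\,\mathbb E\rho$.

If no $i\le\rho$ is marked, then (19) and $5/2\le3(1-4r)$ give

$$\Big(\frac{I(a+\rho)}{I(a)}\Big)^2\le\frac{a+\sum_{i\le\rho}\zeta_i}{a+3\rho}\le\frac{(1-4r)a+5\rho/2}{a+3\rho}\le e^{-4r}.$$

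In that case $I(a+\rho)\le\theta e^{-r}$, so $\Delta(r)\le\rho$.

*Step 3. Conclusion.* The conditional mean of $\Delta(r)$ is at most $(1+\bar t\Lambda(a)/a)(8ra+5)$. Since $a$ is typical, (10) shows that this is $O_\prec(1+r\bar t)$. ■

## Appendix C. Proofs of Propositions 2 and 3

### C.1 Problem-Dependent Bound

Call the problem *regular* if $\sigma_k\sqrt{t_k}\ge b$ for all $k$. For a regular problem, define

$$\varepsilon_k=\frac1{\sigma_k\sqrt{t_k}},\qquad\eta^2=\sum_kp_k\varepsilon_k^2,\qquad\alpha_k=\varepsilon_k+\eta,\qquad x_k=\frac{T_k}{t_k},$$

$$N_k=\tfrac12\varepsilon_k^2V_k(T_k),\qquad\bar N=\sum_kp_kN_k.$$

Then $b\varepsilon_k\le1$, $1\le v_k\varepsilon_k\le2$, $1/t_k\le\varepsilon_k^2$ and $\delta\le2\eta$. From (6), (10) and (14),

$$x_k-1\prec\alpha_k,\qquad y-1\prec\eta,\qquad N_k\prec\varepsilon_k,\qquad K\theta^2\le n\theta^2\eta^2\le4\|h\|^2.\tag{20}$$

**Lemma 9** *For a regular problem, $D_k=M_k(\bar N-N_k)+O_\prec(b\theta\sqrt{t_k}\,\alpha_k^2)$.*

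**Proof** *Step 1. The final index is close to $\Theta$.* We fix an arm and show that

$$I(T)/\Theta-1\prec\varepsilon^2.\tag{21}$$

Since $Q$ is nondecreasing, $I(T)\ge(1-2/T)I(T-1)$ when $T\ge3$. By (12), $I(T)\ge(1-2/T)\Theta$, which is also true when $T=2$. As $1/T\prec\varepsilon^2$, this gives the lower side of (21).

For the upper side, consider the last round in which the pulled arm has index $\Theta$. All indices are at most $\Theta$ in that round, and every later pull has index above $\Theta$. Hence the same arm is pulled from that round to the end.

If this arm is the one under consideration, let $j$ be the number of these final pulls. Otherwise let $j=0$. In both cases $s=T-j$ satisfies $I(s)\le\Theta$ and $\tau(\Theta)\le s\le T$. In particular, $s$ is typical.

Let $P(J)$ be the sum of the $Y_i^2$ drawn from this arm in the last $\min(J,n)$ rounds. For deterministic $J$, conditioning round by round gives

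$$\mathbb Ee^{P(J)/2}\le\exp\{(e^{1/2}-1)J\sigma^2\}\le e^{0.65J\sigma^2}.$$

A union bound then gives $\sup_{i\ge0}\{P(\lfloor i/\sigma^2\rfloor)-2i\}\prec1$. Taking $i=\lceil j\sigma^2\rceil$ and using (10), we find $\Xi\ge0$ with $\Xi\prec1$ and

$$Q(T)-Q(s)\le P(j)+S(s)^2/s\le2\sigma^2j+\Xi.$$

On the event $\{Q(s)\ge2\sigma^2s/3\}$, inequality (19) yields

$$\Big(\frac{I(T)}\Theta\Big)^2\le1+\frac{3\Xi}{2\sigma^2s}=1+O_\prec(\varepsilon^2).$$

The indicator of the complementary event is at most $9\,|Q(s)/(\sigma^2s)-1|^2$, which is $O_\prec(\varepsilon^2)$ by (10). Moreover $I(T)/\Theta=yI(T)/\theta\prec1$. This proves (21).

*Step 2. Linearizing the allocation.* We have

$$\frac{\hat\sigma(T)^2}{\sigma^2}-1=\frac{V(T)+\sigma^2-S(T)^2/T}{\sigma^2(T-1)}=2N+O_\prec(\varepsilon\alpha).$$

Since $|\sqrt{1+z}-1-z/2|\le z^2/2$ for $z\ge-1$, it follows that $\hat\sigma(T)/\sigma=1+N+O_\prec(\varepsilon\alpha)$. By (2) and (4),

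$$x\,\frac{I(T)}\theta=\frac{\hat\sigma(T)/\sigma+b\varepsilon x^{-1/2}}{1+b\varepsilon}=1+N+O_\prec(b\varepsilon\alpha).$$

Multiply by $y$ and use (20) and (21). This gives $x_k=y+N_k+O_\prec(b\varepsilon_k\alpha_k)$.

Since $\sum_kp_kx_k=1$, averaging with the weights $p_k$ gives $1=y+\bar N+O_\prec(b\eta^2)$. Therefore $x_k-1=N_k-\bar N+O_\prec(b\alpha_k^2)$. The lemma follows from $1/x-1=-(x-1)+(x-1)^2/x$ and (16). ■

**Proof of Proposition 2** *Step 1. Third moments.* Suppose the problem is regular. For bounded martingales $\mathcal A,\mathcal B,\mathcal C$ that start at zero,

$$\mathbb E[\mathcal A_n\mathcal B_n\mathcal C_n]=\mathbb E\Big[\sum_{i\le n}\Delta\mathcal A_i\,\Delta\mathcal B_i\,\Delta\mathcal C_i+\mathcal A_n\langle\mathcal B,\mathcal C\rangle_n+\mathcal B_n\langle\mathcal A,\mathcal C\rangle_n+\mathcal C_n\langle\mathcal A,\mathcal B\rangle_n\Big].$$

The brackets denote predictable covariations. To see this identity, expand each increment of the product. A factor such as $\mathcal A_{i-1}$ may be replaced by $\mathcal A_n$ when it multiplies a quantity known at time $i-1$.

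Apply the identity to the martingales with terminal values $M$, $M_k$ and $N_j$. Put

$$\kappa_j=\tfrac12h_j\varepsilon_j^2\,\mathbb EY_{j,1}^3,\qquad\text{so that}\quad|\kappa_j|\le\theta\varepsilon_j/\sqrt{t_j}.$$

The brackets are

$$\langle M,M_k\rangle=h_k^2\sigma_k^2T_k,\qquad\langle M,N_j\rangle=\kappa_jT_j,\qquad\langle M_k,N_j\rangle=\mathbb I\{j=k\}\,\kappa_kT_k.\tag{22}$$

Each bracket multiplies a centered variable, so every $T_i$ in it may be replaced by $T_i-t_i\prec t_i\alpha_i$. The sum of triple products has mean $O(\theta^2t_k\varepsilon_k^2)$ if $j=k$, and vanishes otherwise. Hence

$$\begin{aligned}|\mathbb E[MM_kN_j]|&\lesssim\theta^2\Big[\mathbb I\{j=k\}\big(t_k\varepsilon_k^2+\sqrt{nt_k}\,\varepsilon_k\alpha_k\big)+\sqrt{t_kt_j}\,\varepsilon_j\alpha_j+t_k\varepsilon_j\alpha_k\Big]\\&\lesssim\theta^2\sqrt{nt_k}\,(\alpha_j^2+\alpha_k^2).\end{aligned}$$

Now $\sum_jp_j\alpha_j^2\le4\eta^2\le4\alpha_k^2$. Lemma 9 and (16) thus give $|\mathbb E[MD_k]|\lesssim b\theta^2\sqrt{nt_k}\,\alpha_k^2$. Summing over $k$,

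$$|\mathbb E[MD]|\lesssim bn\theta^2\eta^2\big/\sqrt{\min_kp_k}.$$

Also $|E_0|\lesssim\theta^2\sum_kb\varepsilon_kt_k\alpha_k\lesssim bn\theta^2\eta^2$. By (15), (17) and (20),

$$|\bar R_n-F_n|\lesssim\Big(\frac b{\sqrt{\min_kp_k}}+K\Big)\|h\|^2.\tag{23}$$

*Step 2. Large budgets.* Since $t_k\ge w_k\sigma_k/\theta$,

$$\theta\le2\Sigma_w/n\quad\Longrightarrow\quad p_k\ge\lambda_k/2\ \text{ for all }k,\qquad\|h\|^2\le\frac4{n^2}\sum_k\frac{w_k^2}{\lambda_k^2}\le\frac4{n^2\lambda_{\min}^2}.\tag{24}$$

Suppose that $n\lambda_k\sigma_k^2\ge2b^2$ for all $k$. Some arm $j$ has $t_j\ge\lambda_jn$. For this arm $\sigma_j\sqrt{t_j}\ge b$, so $\theta\le2w_j\sigma_j/t_j\le2\Sigma_w/n$. By (24), the problem is regular. Then (23) and (24) prove the second claim of the proposition. The first claim follows from $F_n\le b^2\|h\|^2$ and $K\le1/\lambda_{\min}$.

*Step 3. Small budgets.* Otherwise $n\lambda_k\sigma_k^2<2b^2$ for some $k$, and so $\Sigma_w^2=w_k^2\sigma_k^2/\lambda_k^2\le2b^2/(n\lambda_{\min}^3)$.

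If $\theta\le2\Sigma_w/n$, then (17), (24) and $\Sigma_w\le1$ show that the whole MSE is at most a constant times

$$\frac{\Sigma_w^2}n+\frac{K^2}{n^2}+\frac K{n^2\lambda_{\min}^2}\lesssim\frac{b^2}{n^2\lambda_{\min}^3}.$$

If $\theta>2\Sigma_w/n$, then (9) and (18) bound the MSE by $CKn\theta^2\lesssim b^2K^2/n^2$, which is also enough. ■

### C.2 Problem-Independent Bound

**Proof of Proposition 3** *Step 1. Removing the martingale part of $D_k$.* Fix $k$. Summation by parts gives

$$D_k=\sum_{i\le T_k}\Big(\frac{w_k}i-h_k\Big)Y_{k,i}-H(T_k),\qquad H(s)=w_k\sum_{i=1}^{s-1}\frac{S_k(i)}{i(i+1)}.$$

The first sum is the terminal value of a martingale that moves only when arm $k$ is pulled. It is therefore orthogonal to $M-M_k$.

The process defining $M-M_k$ remains a martingale if the whole sample sequence of arm $k$ is revealed at the start. So $M-M_k$ is also orthogonal to $H(\tau_k(\theta))$, which is a bounded function of that sequence. Hence

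$$\mathbb E[(M-M_k)D_k]=-\mathbb E\big[(M-M_k)\big(H(T_k)-H(\tau_k(\theta))\big)\big].$$

Let $\Delta=|T_k-\tau_k(\theta)|$. Both $T_k$ and $\tau_k(\theta)$ are typical, so (10) and (6) give

$$|H(T_k)-H(\tau_k(\theta))|\le J\Delta,\qquad\text{with}\quad J\prec w_kv_k/\bar t_k^{\,2}\le\theta/\sqrt{\bar t_k}.$$

*Step 2. Applying Lemma 8.* Let $\Delta^*=\sum_{i\ge0}4^{-i}\Delta(2^i\delta)$. By Lemma 8, $\mathbb E\Delta^*\lesssim1+\delta\bar t_k$.

Let $i$ be the smallest nonnegative integer with $r=2^i\delta>|\log y|$. By (14), $2^i\prec1$. By (12), both $T_k$ and $\tau_k(\theta)$ lie between $\tau_k(\theta e^r)$ and $\tau_k(\theta e^{-r})$. Thus $\min(\Delta,\bar t_k)\le4^i\Delta^*$, and

$$\Delta\le\sqrt{\Delta^*}\cdot2^i\sqrt{\Delta\max(1,\Delta/\bar t_k)}.$$

The factor multiplying $\sqrt{\Delta^*}$ is $O_\prec(\sqrt{d_k})$ by (14). Since $M-M_k\prec\theta\sqrt n$, the Cauchy–Schwarz inequality gives

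$$|\mathbb E[(M-M_k)D_k]|\lesssim\theta^2\sqrt{nd_k(1/\bar t_k+\delta)}\lesssim\theta^2\big(\sqrt n+\sqrt{md_k}\big).$$

Sum over $k$, using $\sum_k\sqrt{d_k}\le\sqrt{2Km}$. Together with (15) and (17), this yields

$$|\bar R_n-F_n-\mathbb ED^2|\lesssim\sqrt K\,\theta^2m+K\theta^2\sqrt n.$$

*Step 3. Evaluating the terms.* The hypothesis says that $Kb^2/n\le\sigma_0^2\le1$. By (9), $\theta\le3\sigma_0/n$. Therefore

$$\frac{K\theta^2}U\lesssim\Big(\frac{Kb^2\sigma_0}n\Big)^{2/3}\le1,\qquad\frac{K\theta^2\sqrt n}{b\sqrt K\,U}\lesssim\Big(\frac{Kb^2}n\Big)^{1/6}\sigma_0^{2/3}\le1.$$

By (8), $\|h\|^2\lesssim U$ and $\theta^2m\lesssim bU$. Using (7) and (17), we conclude that

$$F_n\lesssim b^2U,\qquad\mathbb ED^2\lesssim KU,\qquad|\bar R_n-F_n-\mathbb ED^2|\lesssim b\sqrt K\,U.\tag{25}$$

This proves the proposition. ■

## Appendix D. Proof of the Lower Bound

**Proof of Proposition 4** Let the first $\lceil K/2\rceil$ arms be uniform on $\{-\sigma_0,\sigma_0\}$. Let the others be Bernoulli with parameter $q\le1/2$ and standard deviation $\sigma\le\sigma_0$. We use two values of $q$.

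In both cases $\sigma_0/2\le\Sigma_w\le\sigma_0$, so (9) gives $\sigma_0/(2n)\le\theta\le3\sigma_0/n$. Each symmetric arm has $t_k\ge n/(3K)$. Hence it satisfies $\sigma_0\sqrt{t_k}\ge b$ and $u_k\le1/2$, provided $C_0\ge12$. Its $t_k$ is also at least that of any Bernoulli arm.

Negating all samples of one symmetric arm preserves their law and leaves every $T_j$ unchanged. So the error of that arm is centered and orthogonal to the errors of the other arms. This is the argument behind Proposition 5 of CMA.

*Step 1. The cost of exploration.* Take $q=0$. The constant arms have $u_k=1$ and $t_k=(b/(K\theta))^{2/3}$. Together they receive at most half of the reference allocation. The first expression in (7) is $n\theta^2$ times the variance of a two-valued variable, and it gives

$$F_n\ge\tfrac18\,\theta^2\lfloor K/2\rfloor\big(b/(K\theta)\big)^{2/3}\ge cb^2U.$$

All cross products between arms vanish. By (15) and (17),

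$$\bar R_n=\sum_k\mathbb E(M_k+D_k)^2-\frac{\Sigma_w^2}n\ge F_n-C\theta^2m\ge(cb^2-Cb)U.$$

For $C_0$ large enough, this is at least $cb^2U/2$.

*Step 2. The cost of bias.* Now choose $q$ so that

$$\sigma=\sqrt{q(1-q)}=A\,(Kb^2\sigma_0/n)^{1/3},\tag{26}$$

where $A\ge2$ is an absolute constant fixed below. If $C_0\ge256A^3$, the right side is at most $\sigma_0/4$. So this choice is possible, and $q\le2\sigma^2\le1/8$.

Let $k$ be a Bernoulli arm. Then $\sigma^2t_k\ge\sigma^3/(K\theta)\ge A^3b^2/3$. Thus the problem is regular and $b\varepsilon_k\le\sqrt3\,A^{-3/2}$. Moreover $\eta\le\varepsilon_k$ and $p_k\le1/2$.

We have $\mathbb EY_{k,1}^3=\sigma^2(1-2q)$, so $\kappa_k=h_k(1-2q)/(2t_k)$. Also $\mathbb ET_k=t_k(1+O(\varepsilon_k))$ and $\theta\sqrt{t_k}\le2h_k/\varepsilon_k$. Lemma 9 and (22) give

$$\mathbb ED_k=-\tfrac12(1-p_k)(1-2q)\,h_k+O(b\varepsilon_k)\,h_k.$$

The first coefficient is at most $-3/16$. Fix $A$ so large that $\mathbb ED_k\le-h_k/8$.

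The symmetric arms have $\mathbb ED_k=0$. The Bernoulli arms have $h_k\ge\theta/(2\sigma)\ge\sigma_0/(4n\sigma)$. Hence

$$\mathbb ED^2\ge(\mathbb ED)^2\ge c\,\frac{K^2\sigma_0^2}{n^2\sigma^2}\ge c'KU.$$

By (25) and $F_n\ge0$, we get $\bar R_n\ge(c'K-Cb\sqrt K)U$.

*Step 3. Combining the two examples.* If $K\ge(2C/c')^2b^2$, use Step 2. Otherwise use Step 1. In either case $\bar R_n$ is at least a constant times $(b^2+K)U$. ■

## Appendix E. Proof of Theorem 5

In this appendix we return to the original scale, and constants may depend on $c_1$ and $c_2$.

*Step 1. Truncation.* Let $n\ge4K\ge8$ and $L=2\sqrt{c_1\log(c_2n^{20})}$. Since $\log(4n^9)>20$, we have $\beta_n\ge L$. Clip each sample of arm $k$ to $[\mu_k-L/2,\mu_k+L/2]$, and use primes for the clipped problem. This problem satisfies Assumption 2.

A sample is changed with probability at most $n^{-20}$, and the centered samples have bounded fourth moments. By Cauchy–Schwarz, $\|X_{k,1}-X_{k,1}'\|_2\le C_1n^{-5}$. Clipping is $1$-Lipschitz, so it does not increase variances. Thus

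$$|\mu_k-\mu_k'|\le C_1n^{-5},\qquad0\le\sigma_k-\sigma_k'\le C_1n^{-5}.$$

The two runs of the algorithm coincide unless one of the first $n$ samples of some arm is changed. This has probability at most $n^{-18}$. On that event, $|\hat\mu_n-\hat\mu_n'|\le2\max_{k,\,i\le n}|X_{k,i}-\mu_k|$, and this maximum has $L^4$ norm at most $C\sqrt n$. Hence $\|\hat\mu_n-\hat\mu_n'\|_2\le Cn^{-4}$. Since $|\hat\mu_n'-\mu'|\le L$, it follows that

$$|\bar R_n-\bar R_n'|\le Cn^{-3}.\tag{27}$$

*Step 2. Part (a).* If $\sigma_k\ge2C_1n^{-5}$ for all $k$, then $\lambda_{\min}'\ge\lambda_{\min}/2$, and we apply Proposition 2. Otherwise $\Sigma_w'\le\Sigma_w\le2C_1n^{-5}/\lambda_{\min}$, and we apply (18). In both cases, (27) and $\beta_n\le C\log n$ give the stated bound.

Now fix the problem and let $n\to\infty$. The second part of Proposition 2 eventually applies, so

$$\bar R_n=F_n'+O(n^{-2}\log^{3/2}n).$$

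By (24), $t_k'\ge\lambda_k'n/2$, and so $u_k'\to0$. Then (6) gives $t_k'/n\to\lambda_k$. By (7),

$$\frac{n^2F_n'}{4\beta_n^2}\longrightarrow\sum_k\frac{w_k^2}{\lambda_k^2}-\Big(\sum_k\frac{w_k}{\sqrt{\lambda_k}}\Big)^2.$$

Finally, $4\beta_n^2\sim324\,c_1\log^2n$.

*Step 3. Part (b).* Integrating the tail bound gives $\sigma_k^2\le c_1\log(ec_2)$, as in Lemma 11 of CMA. Apply Proposition 3 to the clipped problem with $\sigma_0^2=c_1\log(ec_2)\le L^2$. Since $\beta_n\asymp\log n$ and $L^2\asymp\log n$, we have $(\beta_n^2+KL^2)U\asymp\varphi(n,K)$. Then (27) completes the proof of (b).

*Step 4. Part (c).* Apply Proposition 4 with $\sigma_0^2=c_1\log c_2$ and $L^2=(c_1/8)\log n$. Its hypotheses hold for $K\le\sqrt n$ and large $n$, and its conclusion is $\bar R_n\ge c\,\varphi(n,K)$. It remains to check that the arms of Appendix D satisfy Assumption 1.

For $x\le\sigma_0$, the bound $c_2e^{-x^2/c_1}$ is at least $1$. This covers the symmetric arms and the constant arms.

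The remaining arms are $L$ times a Bernoulli variable. By (26), $q\le C(K\log^2n/n)^{2/3}\le n^{-1/8}$ for large $n$, and so $Lq\le\sigma_0$ for large $n$. For $\sigma_0<x\le L$, their tail probability is therefore at most $q\le e^{-L^2/c_1}\le c_2e^{-x^2/c_1}$. For $x>L$ it is zero. ■

## References

A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. In *Advances in Neural Information Processing Systems*, 2023. Extended version: arXiv:2505.14882.

A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. In *Advances in Neural Information Processing Systems*, pages 1278–1286, 2011.

A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. In *Algorithmic Learning Theory*, pages 229–244, 2012.

A. Carpentier, R. Munos, and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *Journal of Machine Learning Research*, 16:2231–2271, 2015.

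P. Etoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 12(3):335–360, 2010.

V. Grover. Active learning and its application to heteroscedastic problems. Master's thesis, University of Alberta, 2009.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In *Advances in Neural Information Processing Systems*, 2021.

J. Li, D. Simchi-Levi, and Y. Zhao. Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552, 2024.

O. Neopane, A. Ramdas, and A. Singh. Optimistic algorithms for adaptive estimation of the average treatment effect. arXiv:2502.04673, 2025.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *Advances in Neural Information Processing Systems*, 2019.

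R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808, 2023.
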